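# STRONG LIMIT THEOREMS IN QUASI-BANACH SPACES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

Let $S_n$ be the partial sums of iid copies of a random variable $X$ with values in a separable quasi-Banach space. For $0<r<2$ and any centering vectors $c_n$, we prove that $(S_n-c_n)/n^{1/r}\to0$ almost surely if and only if this holds in probability and $E\|X\|^r<\infty$. The bounded and the compact laws of the iterated logarithm are characterized by a moment condition, a condition in probability, and a condition on a set constructed without linear functionals. Thus the theorems of de Acosta and of Ledoux and Talagrand do not need local convexity. Explicit criteria for the strong law follow for processes in separable $\mathbb L_q$, $0<q<1$, and for the uniform empirical distribution function in order continuous function spaces. The passage from the weak to the strong law can fail for bounded independent summands in a $1/2$-normed space, and for iid summands in $\mathbb L_0$.

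**Key words:** Law of Large Numbers, Law of the Iterated Logarithm, Quasi-Banach Space, Empirical Distribution Function, Concentration Inequalities.

**AMS (MOS) subject classifications:** 60B12, 60F15, 46A16, 62G30.

## 1. Introduction

Almost sure limit theorems for sums $S_n$ of iid copies of a Banach space valued random variable (rv) $X$ are due to Mourier [15], Kuelbs and Zinn [9], de Acosta [1], Ledoux and Talagrand [10], and Einmahl and Li [3], among others. In a separable Banach space, the strong law of large numbers (SLLN) holds if and only if $E\|X\|<\infty$. By de Acosta's theorem, for $1\le r<2$ we have $S_n/n^{1/r}\to0$ a.s. if and only if

$$E\|X\|^r<\infty\quad\text{and}\quad S_n/n^{1/r}\to0\ \text{ in probability}.\tag{1.1}$$

Ledoux and Talagrand likewise reduced the law of the iterated logarithm (LIL) to moment conditions and a statement in probability.

Spaces that are not locally convex arise in the theory of $L$-statistics. Norvaiša [16] derives the SLLN for an $L$-statistic from the SLLN for the empirical distribution function (df) in a function space determined by the weights. The scores $t^{q-1}$ of Mason [13] lead to $\mathbb L_q$, and the unbounded ones to $q<1$. Norvaiša settles the case of the empirical df in these spaces. He observes that $E\|X\|<\infty$ is no longer the right condition there, and that the general problem is much less understood outside Banach spaces. The papers [19] and [21] on metric linear spaces give strong laws under conditions on the summands or on the geometry of the space. We know of no earlier characterization of the SLLN or the LIL for an arbitrary rv in an arbitrary separable quasi-Banach space. Both are given here.

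Three tools of the Banach space theory are missing. A bounded rv need not have an expectation. There may be no nonzero continuous linear functionals, so the weak variance has no obvious meaning. Finally, only a power $\|\cdot\|^p$ of the quasi-norm is subadditive. The martingale method of Yurinskii [22], on which (1.1) rests, then bounds the fluctuations of $\|S_n\|^p$ by a quantity of order $\sqrt n$. This helps only if $r<2p$. The barrier is real: for $r=1$ and bounded independent summands that need not be identically distributed, the weak law implies the strong law in all $p$-normed spaces exactly when $p>1/2$.

Our approach is as follows. We condition the sample on a rare event and couple it with an unconditioned sample. This is the entropy coupling of Marton [12], which was used in [2] and [17] to prove inequalities of Talagrand's type [20]. The two samples differ by a few exceptional points and by two adaptively thinned samples. In place of convexity, we estimate a thinned sum by repeatedly halving, or repeatedly doubling, the number of points in it. Each step costs only the typical size of $S_k$ at another sample size $k$, and this is where identical distribution is essential. Halving gives the SLLN. Doubling gives a substitute for the expectation, and then the LIL. Dyadic arguments of a related kind occur in Kalton's work on type [6].

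## 2. Results

By the Aoki–Rolewicz theorem (see [7]), every quasi-norm is equivalent to a *$p$-norm* for some $0<p\le1$, that is, to a quasi-norm satisfying

$$\|x+y\|^p\le\|x\|^p+\|y\|^p.$$

A $p$-norm is continuous, and it is also a $p'$-norm for every $0<p'<p$. Unless stated otherwise, $\mathbb B$ is a real separable complete $p$-normed space, $X,X_1,X_2,\dots$ are iid Borel rv's in $\mathbb B$ with law $P$, and $S_n=X_1+\dots+X_n$. We write $d(x,A)=\inf_{y\in A}\|x-y\|$.

**Theorem 2.1:** *Let $0<r<2$ and $c_n\in\mathbb B$. Then $(S_n-c_n)/n^{1/r}\to0$ a.s. if and only if $E\|X\|^r<\infty$ and $(S_n-c_n)/n^{1/r}\to0$ in probability.*

As in (1.1), a condition in probability remains. Here it cannot be omitted even for $r=1$ and bounded $X$ (see the remark in Section 5). We make it explicit in two cases.

**Corollary 2.2:** *Let $0<q<1$, let $\mu$ be $\sigma$-finite with $\mathbb L_q(T,\mu)$ separable, and let $X$ be a measurable process with paths in $\mathbb L_q$. For $m\in\mathbb L_q$, put $Y=X-m$ and*

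$$\kappa_n(t):=\inf\{u>0:\ nE\big(|Y(t)/u|^2\wedge|Y(t)/u|^q\big)\le1\}.$$

*Then $S_n/n\to m$ a.s. in $\mathbb L_q$ if and only if $E\|X\|_q<\infty$ and*

$$\lim_{n\to\infty}\int_T\Big(\frac{\kappa_n(t)}n+\big|EY(t)\mathbb 1\{|Y(t)|\le\kappa_n(t)\}\big|\Big)^q\mu(dt)=0.\tag{2.1}$$

A *quasi-Banach function space* is a quasi-Banach space of $\mu$-measurable functions in which $|f|\le|g|$ implies $\|f\|\le\|g\|$, where $\|f\|=\infty$ for $f$ outside the space. It is *order continuous* if $\|f_k\|\to0$ whenever $f_k\to0$ a.e. and the $|f_k|$ are dominated by an element of the space. Let $\mathbb G_n$ be the empirical df of iid Uniform $(0,1)$ rv's $U_1,\dots,U_n$, let $I(t)=t$, and put

$$\psi(x,t):=\mathbb 1\{x\le t\}-\mathbb 1\{t\ge1/2\},\qquad m_0(t):=t-\mathbb 1\{t\ge1/2\}.$$

**Corollary 2.3:** *Let $\mu$ be a Radon measure on $(0,1)$. Let $\mathbb B$ be an order continuous quasi-Banach function space over $\mu$ containing the indicators of compact subintervals. Then $\|\mathbb G_n-I\|\to0$ a.s. if and only if $m_0\in\mathbb B$ and $E\|\psi(U_1,\cdot)\|<\infty$.*

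Theorem 4.2 of [16] gives this criterion for direct sums of two Lebesgue spaces. Corollary 2.3 allows any of the spaces above to be used in Theorem 6.1 of [16], which transfers the SLLN to $L$-statistics.

Turning to the LIL, put $LLt:=\log\log(t\vee e^e)$ and $a_n:=\sqrt{2nLLn}$. Suppose that $S_n/a_n$ is bounded in probability. We shall prove that, for every bounded Borel function $h$ on $\mathbb B$, the limit

$$\mathcal Eh:=\lim_{l\to\infty}2^{-l}\sum_{i\le2^l}h(X_i)X_i$$

exists a.s. and is nonrandom. Define

$$K:=\text{closure of }\Big\{\mathcal Eh:\ h\text{ bounded},\ \int h^2dP\le1\Big\},\qquad\sigma:=\sup_{x\in K}\|x\|.\tag{2.2}$$

In a Banach space, $\mathcal Eh=Eh(X)X$ and $\sigma^2$ is the usual weak variance. The moment condition is

$$E\big(\|X\|^2/LL\|X\|\big)<\infty.\tag{2.3}$$

**Theorem 2.4:**

(1) *We have $\limsup_n\|S_n\|/a_n<\infty$ a.s. if and only if (2.3) holds, $S_n/a_n$ is bounded in probability, and $K$ is bounded.*

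(2) *Suppose that (2.3) holds, $S_n/a_n\to0$ in probability, and $K$ is bounded. Then, with probability 1, $d(S_n/a_n,K)\to0$, the set of limit points of $S_n/a_n$ equals $K$, and $\limsup_n\|S_n\|/a_n=\sigma$.*

(3) *The sequence $S_n/a_n$ is a.s. relatively compact if and only if (2.3) holds, $S_n/a_n\to0$ in probability, and $K$ is compact.*

For Banach spaces see [10] and [11, Chapter 8]. The Banach space case of the next statement is due to Goodman, Kuelbs and Zinn [5] and to Heinkel, following work of Pisier (see [11, Chapter 10]).

**Corollary 2.5:** *Suppose that the laws of $S_n/\sqrt n$ are tight, as they are when $X$ satisfies the central limit theorem. Then $S_n/a_n$ is a.s. relatively compact if and only if (2.3) holds.*

The last result marks the limits of Theorem 2.1. For its third part, recall that in a quasi-Banach space $E\|X\|<\infty$ is equivalent to $X_n/n\to0$ a.s.

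**Proposition 2.6:**

(1) *Let $p>1/2$, and let the $X_i$ be independent, not necessarily identically distributed, with $\|X_i\|\le1$. If $S_n/n\to0$ in probability, then $S_n/n\to0$ a.s.*

(2) *This is false for $p=1/2$, even for symmetric $X_i$.*

(3) *In $\mathbb L_0(0,1)$, with convergence in measure, there are iid symmetric $X_i$ such that $X_n/n\to0$ a.s., and $S_n/n\to0$ in probability but not a.s.*

Sections 3 and 4 contain the tools: estimates for thinned sums, and the exponential inequalities derived from them. The SLLN is treated in Section 5, the LIL in Section 6, and Proposition 2.6 in Section 7.

## 3. Thinned Sums

The letter $C$ denotes finite constants depending only on $p$. A *random sign* is a rv uniform on $\{-1,1\}$. For a sequence $(x_i)$ in $\mathbb B$, put

$$[x_i]_n:=\max_{k\le n}\|x_1+\dots+x_k\|^p.$$

This functional is subadditive and $p$-homogeneous. Let $M(n):=E[X_i]_n$, with $M(0)=0$. Let $M(n,\theta):=EM(N)$, where $N$ is Binomial $(n,\theta)$. Halving and doubling will be controlled, respectively, by

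$$\Delta(n):=\sum_{l\ge0}2^{lp/2}M(n,2^{-l}),\qquad\Gamma(n):=\sum_{l\ge0}2^{-lp}M(2^ln).$$

Both are at least $M(n)$. Since $M$ is subadditive, $\Gamma(n)\le n\Gamma(1)$. We begin with a standard integrability argument.

**Lemma 3.1:** *Let $0<u_n\uparrow\infty$ satisfy $u_{kn}\le k^\alpha u_n$ for all $k,n$, where $\alpha p<1$. If $S_n/u_n$ is bounded in probability, then $M(n)=O(u_n^p)$. If $S_n/u_n\to0$ in probability, then $M(n)=o(u_n^p)$.*

**Proof:** At the first $k\le n$ with $\|S_k\|^p>2t$, either $\|S_n\|^p>t$ or $\|S_n-S_k\|^p>t$. Hence

$$\Pr([X_i]_n>2t)\le2\max_{k\le n}\Pr(\|S_k\|^p>t).$$

So $W_n:=[X_i]_n/u_n^p$ is bounded in probability in the first case, and tends to zero in probability in the second.

Choose $A$ with $\Pr(W_n>A)\le1/2$ for all $n$. Splitting $kn$ terms into $k$ blocks gives $k$ independent copies of $[X_i]_n$, each at most $2[X_i]_{kn}$. Therefore $\Pr(W_n\le2Ak^{\alpha p})^k\ge1/2$, and

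$$\Pr(W_n>2Ak^{\alpha p})\le(\log2)/k,\qquad k,n\ge1.$$

As $\alpha p<1$, the sequence $W_n$ is uniformly integrable. Both assertions follow. $\square$

Given a filtration $(\mathcal G_i)$, call an adapted sequence a *sample* from a law if its $i$th term has that law and is independent of $\mathcal G_{i-1}$. Random functions $h_i$ are *predictable* if $h_i$ is jointly measurable for $\mathcal G_{i-1}$ and the Borel $\sigma$-field. Let $\bar P$ be the product of $P$ and Lebesgue measure on $(0,1)$.

**Lemma 3.2:**

(1) *Let $(Z_i)$ be a sample from $\theta P+(1-\theta)\delta_0$. Let $v_i\in[-1,1]$ and $\epsilon_i$ be adapted, where $\epsilon_i$ is a random sign independent of $\mathcal G_{i-1}\vee\sigma(Z_i,v_i)$. Then*

$$E[v_i\epsilon_iZ_i]_n\le CM(n,\theta).$$

(2) *Let $(\zeta_i,\zeta_i')$ be a sample from $\bar P\otimes\bar P$, where $\zeta_i=(Z_i,V_i)$ and $\zeta'_i=(Z'_i,V'_i)$. If the $h_i$ are predictable and $|h_i|\le1$, then*

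$$E[h_i(\zeta_i)Z_i-h_i(\zeta_i')Z_i']_n\le CM(n).$$

**Proof:** (1) We use the familiar expansion $v=\sum_{j\ge1}2^{-j}s_j(v)$, with Borel functions $s_j:[-1,1]\to\{-1,1\}$. For fixed $j$, the rv $s_j(v_i)\epsilon_i$ is a random sign independent of $\mathcal G_{i-1}\vee\sigma(Z_i)$. So $(s_j(v_i)\epsilon_iZ_i)_i$ has the law of $(e_iX_i)_i$, where the $e_i$ are iid, independent of $(X_i)$, equal to $\pm1$ with probability $\theta/2$ each, and zero otherwise.

Condition on $(e_i)$ and separate the positive from the negative terms. This gives $E[e_iX_i]_n\le2M(n,\theta)$. Now sum over $j$ with the weights $2^{-jp}$.

(2) Adjoin independent random signs $\epsilon_i$ to the filtration. Let $(\tilde\zeta_i,\tilde\zeta_i')$ be $(\zeta_i,\zeta_i')$ if $\epsilon_i=1$, and $(\zeta_i',\zeta_i)$ otherwise. Then $\tilde\zeta_i$, $\tilde\zeta_i'$, $\epsilon_i$ and the past are independent. The $i$th term equals $\epsilon_ih_i(\tilde\zeta_i)\tilde Z_i-\epsilon_ih_i(\tilde\zeta_i')\tilde Z_i'$. Apply (1) twice with $\theta=1$. $\square$

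A *thinning with intensities* $w_i$ is a sequence

$$\xi_i=\mathbb 1\{V_i\le w_i(Z_i)\}Z_i,\qquad i\le n,$$

where $(Z_i,V_i)$ is a sample from $\bar P$ and the functions $w_i:\mathbb B\to[0,1]$ are predictable. Put $\varphi(y):=y^2\wedge y^p$ for $y\ge0$. The point of the next estimate is that the intensities appear squared.

**Lemma 3.3:** *For every thinning and every $b>0$,*

$$E[\xi_i]_n\le C\Delta(n)+2b^p\Big(E\sum_{i\le n}\int w_i^2\,dP+nE\varphi(\|X\|/b)\Big).$$

**Proof:** Define the integer $j_i\ge0$ by $2^{-j_i-1}<w_i(Z_i)\le2^{-j_i}$. If $w_i(Z_i)=0$, then $\xi_i=0$ and we put $j_i=0$. At step $i$, adjoin new independent random signs $\epsilon_{i0},\epsilon_{i1},\dots$, and put

$$\xi_i^{(l)}:=\xi_i\prod_{0\le k<l}(1+\epsilon_{ik}).$$

Thus at each stage a term is either deleted or doubled. Since $\xi_i^{(l+1)}-\xi_i^{(l)}=\epsilon_{il}\xi_i^{(l)}$,

$$\xi_i=\xi_i^{(j_i)}-\sum_{0\le l<j}\mathbb 1\{j_i=j\}\epsilon_{il}\xi_i^{(l)},\tag{3.1}$$

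where the sum is over pairs $(l,j)$.

For fixed $l<j$, the corresponding summand in (3.1) is $2^lv_i\epsilon_{il}\hat Z_i$, where

$$v_i=\mathbb 1\{j_i=j,\ V_i\le w_i(Z_i)\},\qquad\hat Z_i=\mathbb 1\{V_i\le2^{-j},\ \epsilon_{ik}=1\text{ for all }k<l\}Z_i.$$

Lemma 3.2(1) applies with $\theta=2^{-j-l}$. Since $l<(j+l)/2$, the double sum contributes at most

$$C\sum_{0\le l<j}2^{lp}M(n,2^{-j-l})\le C\Delta(n).$$

For the remaining term, integrate over the signs and then over $V_i$:

$$E\|\xi_i^{(j_i)}\|^p=E\big(w_i(Z_i)2^{-j_i(1-p)}\|Z_i\|^p\big)\le2E\int w_i^{2-p}(z)\|z\|^pP(dz).$$

For $0\le w\le1$ and $y\ge0$, the number $w^{2-p}y^p$ is at most $w^2+y^2$ and at most $y^p$. Hence it is at most $w^2+\varphi(y)$. Take $y=\|z\|/b$ and sum over $i$. $\square$

Next we construct the substitute for the expectation.

**Lemma 3.4:** *Assume that $\Gamma(1)<\infty$, and let $(X_u,V_u)$ be iid with law $\bar P$. For every bounded Borel $h$ on $\mathbb B\times(0,1)$, the averages*

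$$A_l(h):=2^{-l}\sum_{u\le2^l}h(X_u,V_u)X_u$$

*converge a.s. to a nonrandom vector $\mathcal Eh$. The map $\mathcal E$ is linear. If $w:\mathbb B\to[0,1]$ is Borel and $h(x,v)=\mathbb 1\{v\le w(x)\}$, then $\mathcal Eh=\mathcal Ew$.*

**Proof:** Let $|h|\le1$. Pairing the index $u$ with $u+2^l$, we get from Lemma 3.2(2) that

$$E\|A_l(h)-A_{l+1}(h)\|^p\le C2^{-lp}M(2^l).$$

These bounds are summable, so $A_l(h)$ converges a.s. The limit is constant by the zero-one law, and linearity is clear. Moreover,

$$\|\mathcal Eh\|^p\le E\|A_l(h)\|^p+C\sum_{k\ge l}2^{-kp}M(2^k).$$

Since $E\|X\|^p=M(1)<\infty$, dominated convergence now shows that $\mathcal E$ is continuous under bounded pointwise convergence.

Let $D\subset\mathbb B$ be Borel, and divide $(0,1)$ into $N$ intervals $J$ of equal length. The law of $\mathbb 1_{D\times J}(X_1,V_1)X_1$ does not depend on $J$. By linearity, $\mathcal E\mathbb 1_{D\times J}=N^{-1}\mathcal E\mathbb 1_D$. This proves the last assertion when $Nw$ is integer valued. For general $w$, pass to the limit from $\lceil Nw\rceil/N$. $\square$

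Whenever $\Gamma(1)<\infty$, we define $K$ by (2.2). It is closed, convex and symmetric.

**Lemma 3.5:** *If $\Gamma(1)<\infty$, then every thinning satisfies $E[\xi_i-\mathcal Ew_i]_n\le C\Gamma(n)$.*

**Proof:** Put $h_i(z,v)=\mathbb 1\{v\le w_i(z)\}$ and $\zeta_{i1}=(Z_i,V_i)$. Let $\zeta_{iu}$, $u\ge2$, be new independent rv's with law $\bar P$, and write $Z_{iu}$ for the first coordinate of $\zeta_{iu}$. Define

$$A_{il}:=2^{-l}\sum_{u\le2^l}h_i(\zeta_{iu})Z_{iu}.$$

Then $A_{i0}=\xi_i$. The sequence $(\zeta_{iu})_{u\ge1}$ is iid and independent of $\mathcal G_{i-1}$. By Lemma 3.4 and Fubini's theorem, $\mathcal Ew_i$ is a rv and $A_{il}\to\mathcal Ew_i$ a.s. Also,

$$A_{il}-A_{i,l+1}=2^{-l-1}\sum_{u\le2^l}\big(h_i(\zeta_{iu})Z_{iu}-h_i(\zeta_{i,u+2^l})Z_{i,u+2^l}\big).$$

Fix $l$, and order the $2^ln$ pairs $(\zeta_{iu},\zeta_{i,u+2^l})$ lexicographically in $(i,u)$. At position $(i,u)$, take the $\sigma$-field generated by $\mathcal G_i$ and all pairs up to that position. For this filtration the pairs form a sample from $\bar P\otimes\bar P$, and the functions $h_i$ are predictable. Lemma 3.2(2) gives

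$$E[A_{il}-A_{i,l+1}]_n\le C2^{-lp}M(2^ln).$$

Summation over $l$ proves the lemma. $\square$

## 4. Exponential Inequalities

Let $Q$ be a law on $\mathbb B^n$ with a bounded density $D$ with respect to $P^n$, and put $H(Q):=\int D\log D\,dP^n$. Let $D_i$ be the density of the first $i$ coordinates, with $D_0=1$. The conditional densities are $f_i:=D_i/D_{i-1}$, with $f_i:=1$ where $D_{i-1}=0$. When $(Y_1,\dots,Y_n)$ has law $Q$, we regard $f_i=f_i(Y_1,\dots,Y_{i-1},\cdot)$ as a random function on $\mathbb B$. The following is a form of Marton's coupling.

**Lemma 4.1:** *Let $0<\eta\le1$. On some probability space there is a vector $(Y_1,\dots,Y_n)$ with law $Q$ such that*

$$Y_i=Z_i-\xi_i^-+\xi_i^++\delta_iY_i.\tag{4.1}$$

*Here the $Z_i$ are iid with law $P$, and $(\xi^-_i)$, $(\xi^+_i)$ are thinnings with intensities*

$$w_i^-=(1-f_i)^+,\qquad w_i^+=(f_i-1)\mathbb 1\{1<f_i\le1+\eta\}.$$

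*The rv's $\delta_i\in\{0,1\}$ vanish unless $f_i(Y_i)>1+\eta$. Moreover,*

$$E\sum_{i\le n}\int(w_i^+-w_i^-)^2dP\le2(1+\eta)H(Q),\qquad E\sum_{i\le n}\delta_i\le\frac4\eta H(Q).\tag{4.2}$$

**Proof:** Suppose the first $i-1$ steps have been made, and let $\mathcal G_{i-1}$ be generated by all rv's drawn in them. Then $f_i$ is known, and $\int w_i^-dP=\int(f_i-1)^+dP$. Draw $(Z_i,V_i)$ from $\bar P$, and continue as follows.

- If $V_i>w_i^-(Z_i)$, put $Y_i=Z_i$.
- Otherwise, draw $Y_i$ from the law proportional to $(f_i-1)^+P$. If $f_i(Y_i)>1+\eta$, put $\delta_i=1$. If not, put $Z_i'=Y_i$ and draw $V_i'$ uniformly from $(0,w_i^+(Y_i))$.
- If $\delta_i$ is still undefined, put $\delta_i=0$. If $(Z_i',V_i')$ is still undefined, draw it from $\bar P$ conditioned on $\{(z,v):v>w_i^+(z)\}$.

Given $\mathcal G_{i-1}$, the rv $Y_i$ has density $(f_i\wedge1)+(f_i-1)^+=f_i$. The second rule contributes to the conditional law of $(Z_i',V_i')$ exactly the restriction of $\bar P$ to $\{v\le w_i^+(z)\}$. The third rule supplies the rest of $\bar P$. So $(Z_i,V_i)$ and $(Z_i',V_i')$ are both samples from $\bar P$, although they depend on each other. Their thinnings by $w_i^-$ and $w_i^+$, respectively, satisfy (4.1).

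Let $\ell(u)=u\log u-u+1$. Since $\log D=\sum_i\log f_i$ holds $Q$-a.s.,

$$H(Q)=E\sum_{i\le n}\int\ell(f_i)\,dP.$$

As $\ell''(u)=1/u$, we have $\ell(u)\ge(u-1)^2/(2+2\eta)$ on $[0,1+\eta]$. By convexity, $\ell(u)\ge\eta(u-1)/4$ for $u>1+\eta$. Finally, $E(\delta_i\mid\mathcal G_{i-1})=\int(f_i-1)\mathbb 1\{f_i>1+\eta\}dP$. These facts give (4.2). $\square$

The large summands will be accounted for by

$$\pi(n,b,s):=\Pr\Big(\sum_{i\le n}(\|X_i\|^p-b^p)^+>s\Big).$$

Let $R$ be the set of $x\in\mathbb B^n$ with $\sum_i(\|x_i\|^p-b^p)^+\le s$. For $x\in R$ and $\delta_i\in\{0,1\}$,

$$[\delta_ix_i]_n\le b^p\sum_{i\le n}\delta_i+s.\tag{4.3}$$

**Theorem 4.2:** *For all $n\ge1$ and $\lambda,b,s>0$,*

$$\Pr\Big(\max_{k\le n}\|S_k\|^p>C\big(\Delta(n)+\lambda b^p+nb^pE\varphi(\|X\|/b)\big)+s\Big)\le e^{-\lambda}+\pi(n,b,s).$$

**Proof:** Let $t>0$ be such that $A:=\{x\in R:[x_i]_n>t\}$ has $P^n(A)>e^{-\lambda}$. Apply Lemma 4.1 with $\eta=1$ to $Q=P^n(\cdot\mid A)$, for which $H(Q)=-\log P^n(A)<\lambda$. Since $Y\in A$ a.s., (4.1) and (4.3) give

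$$t<E[Y_i]_n\le M(n)+E[\xi_i^-]_n+E[\xi_i^+]_n+b^pE\sum_i\delta_i+s.$$

Note that $w_i^+w_i^-=0$. By Lemma 3.3 and (4.2), the right side is at most the threshold in the statement, for a suitable $C$. Hence $P^n(A)\le e^{-\lambda}$ when $t$ equals that threshold. The complement of $R$ has probability $\pi(n,b,s)$. $\square$

The second inequality plays the role of Talagrand's Bernstein-type inequality [20], with the set $K$ in place of the weak variance.

**Theorem 4.3:** *Assume that $\Gamma(1)<\infty$. For all $n\ge1$, $\lambda,b,s>0$ and $0<\eta\le1$,*

$$\Pr\Big(\max_{k\le n}d\big(S_k,(1+\eta)\sqrt{2k\lambda}\,K\big)^p>\frac C{\eta^2}\big(\Gamma(n)+\lambda b^p\big)+s\Big)\le e^{-\lambda}+\pi(n,b,s).$$

**Proof:** Let $A$ be the set of $x\in R$ for which the displayed event occurs, and suppose that $P^n(A)>e^{-\lambda}$. Apply Lemma 4.1 to $Q=P^n(\cdot\mid A)$, and put $h_i=w_i^+-w_i^-$. By (4.1) and (4.3), $[Y_i-\mathcal Eh_i]_n\le W+s$, where

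$$W:=[Z_i]_n+[\xi_i^--\mathcal Ew_i^-]_n+[\xi_i^+-\mathcal Ew_i^+]_n+b^p\sum_i\delta_i.$$

Lemma 3.5 and (4.2) give $EW\le C_0\eta^{-1}(\Gamma(n)+\lambda b^p)$, with $C_0$ depending only on $p$. By Markov's inequality and (4.2), the events

$$W\le4C_0\eta^{-2}(\Gamma(n)+\lambda b^p)\qquad\text{and}\qquad\sum_{i\le n}\int h_i^2dP\le2(1+\eta)^2\lambda$$

have probabilities at least $1-\eta/4$ and $\eta/2$, respectively. So there is an outcome at which both occur and $Y\in A$.

At this outcome, the Cauchy–Schwarz inequality bounds the $\mathbb L_2(P)$ norm of $h_1+\dots+h_k$ by $(1+\eta)\sqrt{2k\lambda}$. Thus $\sum_{i\le k}\mathcal Eh_i\in(1+\eta)\sqrt{2k\lambda}\,K$ for every $k\le n$. With $C=4C_0$, this contradicts $Y\in A$. $\square$

Lower bounds will come from the following statement.

**Lemma 4.4:** *Assume that $\Gamma(1)<\infty$. Let $h$ be a Borel function on $\mathbb B$ with $|h|\le1$ and $\int h\,dP=0$, and let $Q=((1+h)P)^n$. Then*

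$$Q\Big(\Big\{x:\Big\|\sum_{i\le n}x_i-n\mathcal Eh\Big\|^p\le C\Gamma(n)\Big\}\Big)\ge\frac12.$$

**Proof:** In Lemma 4.1 with $\eta=1$ we have $w_i^+-w_i^-=h$ and $\delta_i=0$. By Lemma 3.5, $E\|\sum_iY_i-n\mathcal Eh\|^p\le C\Gamma(n)$. Now use Markov's inequality. $\square$

It remains to choose the parameters. Let $\chi$ be either $\varphi$ or the function $1\wedge y^3$. In both cases $\chi\ge1$ on $[1,\infty)$, and $\chi(ty)\le t^3\chi(y)$ for $t\ge1$.

**Lemma 4.5:** *Let $v_j>0$ satisfy $\sum_j2^jE\chi(\|X\|/v_j)<\infty$. Then there are $b_j,\lambda_j>0$, defined for large $j$, such that*

$$\lambda_j\le(1+o(1))\log j,\qquad2^jE\chi(\|X\|/b_j)\le1,\qquad(1+\lambda_j)b_j^p=o(v_j^p),$$

*and $\sum_j\big(e^{-\lambda_j}+\pi(2^j,b_j,\varepsilon v_j^p)\big)<\infty$ for every $\varepsilon\in(0,1)$.*

**Proof:** The numbers

$$\gamma_j:=\frac1{j\log^2j}+2^jE\chi(\|X\|/v_j),\qquad j\ge2,$$

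are summable. When $\gamma_j<1$, put $\lambda_j=\log(1/\gamma_j)$ and $b_j=\gamma_j^{1/6}v_j$. Then $2^jE\chi(\|X\|/b_j)\le\gamma_j^{1/2}$, and the three displayed properties follow.

The event defining $\pi(2^j,b_j,\varepsilon v_j^p)$ requires two terms with $\|X_i\|>b_j$, or one term with $\|X_i\|^p>\varepsilon v_j^p$. Its probability is therefore at most $\gamma_j+\varepsilon^{-3/p}\gamma_j$. $\square$

## 5. The Strong Law of Large Numbers

**Proof of Theorem 2.1:** Let $(X_i')$ be an independent copy of $(X_i)$, with partial sums $S_n'$. Almost sure convergence implies $(X_n-X_n')/n^{1/r}\to0$ a.s. By the Borel–Cantelli lemma, $E\|X_1-X_1'\|^r<\infty$. By Fubini's theorem, $E\|X\|^r<\infty$. This proves necessity.

For sufficiency, first let $c_n=0$. Decreasing $p$, we may assume that $p<r$. Lemma 3.1 gives $M(n)=o(n^{p/r})$. In particular, $M(n)\le An^{p/r}$ for some $A$ and all $n$. By monotonicity and Jensen's inequality,

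$$n^{-p/r}2^{lp/2}M(n,2^{-l})\le\min\big\{2^{lp/2}n^{-p/r}M(n),\ A2^{lp(1/2-1/r)}\big\}.$$

The first bound tends to zero for fixed $l$. The second is summable in $l$, because $r<2$. Hence

$$\Delta(n)=o(n^{p/r}).\tag{5.1}$$

Since $p<r<2$, summing two geometric series gives $\sum_j2^j\varphi(x2^{-j/r})\le C_{p,r}x^r$ for $x\ge0$. So Lemma 4.5 applies with $\chi=\varphi$ and $v_j=2^{j/r}$. Use Theorem 4.2 with $n=2^j$, $b=b_j$, $\lambda=\lambda_j$ and $s=\varepsilon v_j^p$. In view of (5.1),

$$\sum_j\Pr\Big(\max_{k\le2^j}\|S_k\|^p>2\varepsilon2^{jp/r}\Big)<\infty$$

for every $\varepsilon\in(0,1)$. Thus $S_n/n^{1/r}\to0$ a.s.

For general $c_n$, the case just proved gives $(S_n-S_n')/n^{1/r}\to0$ a.s. By Fubini's theorem, there is a nonrandom sequence $(s_n')$ with $(S_n-s_n')/n^{1/r}\to0$ a.s. The assumed convergence in probability then forces $(s_n'-c_n)/n^{1/r}\to0$. $\square$

**Proof of Corollary 2.2:** We may assume that $m=0$ and, by Theorem 2.1, that $E\|X\|_q<\infty$. Take $p=q$. By Theorem 2.1 and Lemma 3.1, the SLLN is equivalent to each of the relations $M(n)=o(n^q)$ and $E\|S_n\|_q^q=o(n^q)$. We compare these with (2.1) through two scalar estimates of a type going back to Klass [8].

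For a.e. $t$ we have $E|X(t)|^q<\infty$, and so $\kappa:=\kappa_n(t)<\infty$. Put $e_n(t)=EX(t)\mathbb 1\{|X(t)|\le\kappa\}$. We claim that

$$\big|E|S_n(t)|^q-|ne_n(t)|^q\big|\le2\kappa^q,\qquad\kappa^q\le CE\Big|\sum_{i\le n}\epsilon_iX_i(t)\Big|^q,\tag{5.2}$$

where the $\epsilon_i$ are independent random signs. If $\kappa=0$, then $X(t)=0$ a.s. and there is nothing to prove. Otherwise $nE\varphi(|X(t)|/\kappa)=1$.

Truncate the terms of $S_n(t)$ at $\kappa$. The centered sum of the small terms has second moment at most $\kappa^2$. The sum of the large terms has $q$th absolute moment at most $\kappa^q$. This gives the first estimate.

For the second, put $y_i=X_i(t)^2/\kappa^2$ and $\alpha=q/2$, so that $nE(y_1\wedge y_1^\alpha)=1$. Truncation at 1 shows that $y':=y_2+\dots+y_n$ satisfies $E(y')^\alpha\le2$. So $y'\le L:=4^{1/\alpha}$ with probability at least $1/2$. Consequently,

$$E\Big(\sum_{i\le n}y_i\Big)^\alpha=nE\,y_1(y_1+y')^{\alpha-1}\ge\frac n2E\,y_1(y_1+L)^{\alpha-1}\ge\frac12(1+L)^{\alpha-1}.$$

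Khinchin's inequality completes the proof of (5.2).

Integrating the second estimate and using Lemma 3.2(1), we get $\int\kappa_n^q\,d\mu\le CM(n)$. Together with the first estimate, this shows that $M(n)=o(n^q)$ implies (2.1). Conversely, (2.1) and the first estimate give $E\|S_n\|_q^q=o(n^q)$. $\square$

**Remark:** Let $f\in\mathbb L_q(0,1)$, $0<q<1$, be extended periodically, and put $X_i(t)=f(t+U_i)$. Then $\|X_i\|_q$ is constant, and for real $c$,

$$E\|S_n/n-c\|_q^q=E\Big|\frac1n\sum_{i\le n}f(U_i)-c\Big|^q.$$

Apply Theorem 2.1, Lemma 3.1 and the Kolmogorov–Feller weak law [4, VII.7]. It follows that $S_n/n\to c$ a.s. in $\mathbb L_q$ if and only if

$$x\Pr(|f(U_1)|>x)\to0\quad\text{and}\quad\int_0^1f\,\mathbb 1\{|f|\le x\}\,dt\to c\qquad(x\to\infty).$$

This says that $f$ is $A$-integrable with $A$-integral $c$. So the SLLN in $\mathbb L_q$ can hold although $E|X_1(t)|=\infty$ for every $t$. For $f(t)=1/t$, on the other hand, the same argument applied to $X_i-X_i'$ shows that the weak law fails with every centering.

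**Proof of Corollary 2.3:** By order continuity, $x\mapsto\psi(x,\cdot)$ is a left-continuous map from $(0,1)$ into $\mathbb B$. Hence it is Borel, and the closed linear span of its range is separable. Also,

$$\mathbb G_n-I=\frac1n\sum_{i\le n}\psi(U_i,\cdot)-m_0.$$

So $m_0\in\mathbb B$ is necessary. By Theorem 2.1, it remains to show that $m_0\in\mathbb B$ implies $\|\mathbb G_n-I\|\to0$ in probability.

We follow the proof of Theorem 4.3 in [16]. Daniels' theorem (see [18]) states that $\Pr(\sup_t\mathbb G_n(t)/t>x)=1/x$ for $x\ge1$. Apply it at both endpoints. With probability at least $1-2/x$, for all $\delta\in(0,1/2)$,

$$|\mathbb G_n-I|\le(1+x)|m_0|\mathbb 1_{[\delta,1-\delta]^c}+\sup_t|\mathbb G_n(t)-t|\,\mathbb 1_{[\delta,1-\delta]}.$$

For fixed $x$, the quasi-norm of the first term tends to zero with $\delta$, by order continuity. For fixed $\delta$, that of the second tends to zero by the Glivenko–Cantelli theorem. Since $x$ is arbitrary, the corollary follows. $\square$

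## 6. The Law of the Iterated Logarithm

We have $k^{1/2}a_n\le a_{kn}\le k^{3/4}a_n$ for all $k,n\ge1$. Also, (2.3) is equivalent to $\sum_n\Pr(\|X\|>Aa_n)<\infty$ for one, and then for every, $A>0$.

If $S_n/a_n$ is bounded in probability, Lemma 3.1 gives

$$\beta:=\limsup_nM(n)/a_n^p<\infty,\qquad\limsup_n\Gamma(n)/a_n^p\le C\beta.\tag{6.1}$$

In particular $\Gamma(1)<\infty$, so $\mathcal E$ and $K$ exist, as claimed in Section 2. If $S_n/a_n\to0$ in probability, then $\beta=0$. Finally, $\mathcal E1=0$, since $S_n/n\to0$ in probability. We may therefore restrict (2.2) to functions with $\int h\,dP=0$.

**Proof of Theorem 2.4:** *Upper bound.* Assume (2.3) and that $S_n/a_n$ is bounded in probability. Let $\chi(y)=1\wedge y^3$, and let $j(x)$ be the least $j\ge0$ with $a_{2^j}\ge x$. Since $a_{2n}\ge\sqrt2a_n$,

$$\sum_j2^j\chi(x/a_{2^j})\le C2^{j(x)}.$$

By (2.3), $E2^{j(\|X\|)}<\infty$. So Lemma 4.5 applies with $v_j=a_{2^j}$.

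Fix $\eta\in(0,1]$. For large $j$ and $2^{j-1}<k\le2^j$, we have $\sqrt{2k\lambda_j}\le(1+\eta)a_k$ and $v_j\le2a_k$. Apply Theorem 4.3 with $n=2^j$, $b=b_j$, $\lambda=\lambda_j$ and $s=\varepsilon v_j^p$. Then use the Borel–Cantelli lemma and (6.1), and let $\varepsilon\to0$. This yields

$$\limsup_kd\big(S_k/a_k,(1+\eta)^2K\big)^p\le C\eta^{-2}\beta\quad\text{a.s.}\tag{6.2}$$

If $K$ is bounded, (6.2) proves sufficiency in (1). If also $\beta=0$, it gives $\limsup_kd(S_k/a_k,K)\le3\eta\sigma$ for every $\eta$. Hence $d(S_k/a_k,K)\to0$ a.s.

*Lower bound.* The quantity $\Lambda:=\limsup_n\|S_n\|/a_n$ is a.s. constant by the zero-one law. Assume that $\Lambda<\infty$. Then $S_n/a_n$ is bounded in probability, and (2.3) follows from the Borel–Cantelli lemma. We claim that, for each $x\in K$,

$$\liminf_n\|S_n/a_n-x\|^p\le C\beta\quad\text{a.s.}\tag{6.3}$$

By density, it is enough to take $x=\mathcal Eh$ with $h$ bounded, $\int h\,dP=0$ and $\tau:=\int h^2dP<1$. We use Cramér's change of measure. For large $n$, let $Q_n=((1+a_nh/n)P)^n$ and

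$$A_n:=\Big\{y\in\mathbb B^n:\Big\|\sum_{i\le n}y_i-a_nx\Big\|^p\le C\Gamma(n)\Big\}.$$

By Lemma 4.4, $Q_n(A_n)\ge1/2$. Under $Q_n$, the function

$$\log\frac{dQ_n}{dP^n}(y)=\sum_{i\le n}\log\big(1+a_nh(y_i)/n\big)$$

has mean $(\tau+o(1))LLn$ and variance $O(LLn)$. Fix $\tau'\in(\tau,1)$. By Chebyshev's inequality, for large $n$ this function is at most $\tau'LLn$ with $Q_n$-probability at least $3/4$. Therefore

$$P^n(A_n)\ge\tfrac14(\log n)^{-\tau'}.$$

Put $n_k=k^k$ and $N_k=n_1+\dots+n_k$. Then $\sum_k(\log n_k)^{-\tau'}=\infty$. By independence of the blocks, with probability 1,

$$\big\|(S_{N_k}-S_{N_{k-1}})/a_{n_k}-x\big\|^p\le C\Gamma(n_k)/a_{n_k}^p$$

for infinitely many $k$. Since $N_{k-1}/n_k\to0$ and $\Lambda<\infty$, we have $S_{N_{k-1}}/a_{n_k}\to0$ a.s. Also $a_{N_k}/a_{n_k}\to1$. Together with (6.1), this proves (6.3).

It follows that $\sigma^p\le\Lambda^p+C\beta<\infty$, which completes (1). Under the assumptions of (2), we have $\Lambda<\infty$ and $\beta=0$. Applying (6.3) to a countable dense subset of $K$ shows that a.s. every point of $K$ is a limit point. With the upper bound, this proves (2).

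*Compactness.* Sufficiency in (3) follows from (2). Conversely, let $(S_n/a_n)$ be a.s. relatively compact. Then $\Lambda<\infty$, so (2.3) holds and $K$ is bounded.

The laws of $S_n/a_n$ are tight. Indeed, let $\varepsilon>0$. By separability, for each $k$ there is a nonrandom finite union of closed balls of radius $1/k$ that contains the whole sequence with probability at least $1-\varepsilon2^{-k}$. The intersection of these unions is compact.

Every weak limit of these laws is carried by $\{\|x\|\le\Lambda\}$. Let $\nu$ be a weak limit along $(n_j)$, and let $x$ belong to its support. For fixed $k$, the rv's $S_{kn_j}/a_{kn_j}$ converge in law to $k^{-1/2}(W_1+\dots+W_k)$, where the $W_i$ are iid with law $\nu$. The support of this limit contains $\sqrt k\,x$. So $\sqrt k\|x\|\le\Lambda$ for all $k$, and $x=0$.

Thus $S_n/a_n\to0$ in probability. By (2), $K$ is the set of limit points of a relatively compact sequence, and so it is compact. $\square$

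**Proof of Corollary 2.5:** Tightness gives $S_n/a_n\to0$ in probability. By Theorem 2.4(3), it suffices to show that $K$ is compact. By Lemma 3.1, $\Gamma(n)\le An^{p/2}$ for some $A$ and all $n$.

Fix $\rho>0$, and choose a compact set $D$ with $\Pr(S_n/\sqrt n\notin D)<e^{-\rho^2}/4$ for all $n$. Let $h$ be bounded, with $\int h\,dP=0$ and $\int h^2dP\le1$. For large $n$, apply Lemma 4.4 to $\rho h/\sqrt n$. The density of $Q$ has second moment at most $(1+\rho^2/n)^n\le e^{\rho^2}$ under $P^n$. By the Cauchy–Schwarz inequality,

$$\Pr\big(\|S_n/\sqrt n-\rho\,\mathcal Eh\|^p\le CA\big)\ge e^{-\rho^2}/4.$$

Hence $d(x,\rho^{-1}D)^p\le CA\rho^{-p}$ for all $x\in K$. Since $\rho$ is arbitrary, the closed set $K$ is totally bounded, and so compact. $\square$

## 7. Counterexamples

**Proof of Proposition 2.6:** (1) Changing one summand changes $\|S_n\|^p$ by at most 2. The bounded differences inequality [14] gives

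$$\Pr\big(\big|\|S_n\|^p-E\|S_n\|^p\big|>\varepsilon n^p\big)\le2\exp(-\varepsilon^2n^{2p-1}/2).$$

For $p>1/2$ this is summable, so $(\|S_n\|^p-E\|S_n\|^p)/n^p\to0$ a.s. The weak law then forces $E\|S_n\|^p/n^p\to0$, and the strong law follows.

(2) For $j\ge0$, put $n=2^j$ and $\rho_j=\sqrt{\log(j+3)}$. On $\mathbb R^n$, define

$$N(z):=\max\Big\{\max_i|z_i|,\ n^{-1/2}\Big|\sum_iz_i\Big|\Big\},$$

$$\|x\|_j^{1/2}:=\inf_{x=y+z}\Big\{\sum_i|y_i|^{1/2}+\big(nN(z)/\rho_j\big)^{1/2}\Big\}.$$

Then $\|\cdot\|_j$ is a $1/2$-norm. Let $\mathbb B$ consist of the sequences $x=(x^{(j)})$, $x^{(j)}\in\mathbb R^{2^j}$, with $\|x\|^{1/2}:=\sum_j\|x^{(j)}\|_j^{1/2}<\infty$. This is a separable complete $1/2$-normed space. Let $e_i$, $2^j\le i<2^{j+1}$, be the coordinate vectors of the $j$th factor. Put $X_i=\epsilon_ie_i$, with independent random signs $\epsilon_i$. Taking $z=0$ shows that $\|X_i\|\le1$.

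Each component $z$ of $S_k$ satisfies $EN(z)\le2$. Taking $y=0$, we get for $2^j\le k<2^{j+1}$ that

$$E\|S_k\|^{1/2}\le\sum_{l\le j}(2^{l+1}/\rho_l)^{1/2}=o(k^{1/2}).$$

So the weak law holds.

Now suppose that the signs in the $j$th block have sum at least $\rho_j\sqrt n$. Write their vector as $y+z$. If $N(z)>\rho_j/2$, then $nN(z)/\rho_j>n/2$. Otherwise $\sum_iy_i\ge\rho_j\sqrt n/2$ and $|y_i|\le2\rho_j$, whence

$$\sum_i|y_i|^{1/2}\ge(2\rho_j)^{-1/2}\sum_i|y_i|\ge\sqrt{n/8}.$$

It follows that $\|S_{2n-1}\|\ge n/8$. The events in question are independent. By the Berry–Esseen theorem, their probabilities are $j^{-1/2+o(1)}$. So infinitely many of them occur a.s., and the strong law fails.

(3) For $j\ge1$, let $k_j$ be the largest integer $k$ with $(2k)^k\le j+1$. Then $k_j\uparrow\infty$. Choose a level $j\ge1$ with probability $2^{-j}$. Divide $(0,1)$ into $k_j$ intervals of equal length, and choose one of them, $J$, uniformly. Put $X=\epsilon2^j\mathbb 1_J$, with an independent random sign $\epsilon$.

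A term of level at most $j$ is bounded by $2^j$. A term of higher level is supported on a set of measure at most $1/k_j$. So $X_n/n\to0$ in measure for every outcome.

For each $t$, the rv $X(t)$ is symmetric, and $\Pr(|X(t)|\ge2^j)\le2^{1-j}/k_j$. By the Kolmogorov–Feller weak law, $S_n(t)/n\to0$ in probability. Hence $E\int_0^1(1\wedge|S_n(t)/n|)\,dt\to0$, which is the weak law in $\mathbb L_0$.

Put $n=2^j$ and $k=k_j$, so that $2k\le n$. Consider the event that exactly $k$ of $X_{n+1},\dots,X_{2n}$ have level $j$, one for each interval. Its probability is

$$\frac{n!}{(n-k)!}(nk)^{-k}(1-1/n)^{n-k}\ge\tfrac14(2k)^{-k}\ge\frac1{4(j+1)}.$$

On this event, the sum of the $k$ terms has modulus $n$ a.e. Reverse all their signs, which preserves both the law and the event. For a.e. $t$, the inequality $|S_{2n}(t)-S_n(t)|\ge n$ holds before or after the reversal. Consequently, with probability at least $1/(8(j+1))$, we have $|S_{2n}-S_n|\ge n$ on a set of measure at least $1/2$.

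These events are independent for different $j$, so infinitely many of them occur a.s. Therefore, with probability 1, $S_n/n$ does not tend to zero in measure. $\square$
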